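# From Discounting to Mixing: Nearly Tight Lookahead Bounds for Partially Observable Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Whittle index of a partially observable arm is defined by an infinite-horizon problem on the belief simplex. Liu and Jia [1] approximate it by $t$ steps of lookahead followed by one policy evaluation, with error $O(\beta^t)$. This bound says little when the discount factor $\beta$ is near one, yet small depths work in their experiment with rapidly mixing arms.

We determine how far mixing can improve the guarantee. For their index, we construct exactly indexable three-state arms with mixing time at most two on which the error exceeds an absolute constant at every even depth up to $1/(1-\beta)$. Five states suffice for odd depths. The cause is the evaluation step. Without it, lookahead converges uniformly in the discount factor and the number of states. For mixing time $\tau$ and a target belief with a fixed margin, accuracy $\varepsilon$ is reached at depth

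$$\min\Big\{\frac1{1-\beta},\ \frac{\tau^2}{\varepsilon}\Big\},$$

up to logarithmic factors. A second construction shows that this depth is necessary for every index that is monotone in the lookahead gaps.

## 1 Introduction

A Whittle index policy ranks arms by the subsidy at which resting becomes as attractive as activation [2]. When the state of an arm is seen only on activation, this subsidy $W(\omega)$ depends on a belief $\omega$. It has a closed form for two hidden states [3]. For more states, Liu [4] obtains an approximate index by evaluating a linear threshold policy.

Liu and Jia [1] refine the threshold by lookahead. They find a subsidy $m_t$ at which the two actions tie at $\omega$ over horizon $t$. They then evaluate the induced stationary policy and solve its indifference equation, obtaining an index $\widehat W_t(\omega)$. Under indexability and a nondegeneracy condition, their error bound is $O(\beta^t)$. They also report that depth two ranks three arms correctly at $\beta=0.9999$. Those arms forget their initial state in two transitions, which suggests that the mixing time $\tau$ might replace $1/(1-\beta)$ as the relevant depth.

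This paper shows to what extent that is true. A controller who activates every second slot carries a phase of its own, and that phase can long outlast the memory of the hidden chain. We prove three results.

1. **Fast mixing does not rescue $\widehat W_t$** (Theorem 1). Over exactly indexable arms with three states and $\tau\le2$, its worst-case error at even depth $t\ge26$ is at least
$$\frac{\beta^{t+1}}{120\max\{1,(1-\beta)t\}}.$$
Thus the base $\beta$ cannot be lowered, and there is no convergence uniform in $\beta$.

2. **Lookahead alone converges uniformly** (Theorem 2). An index $\overline W_t$, which equals $m_t$ whenever that root is unique, has error $\widetilde O(\tau^2/t)$. The margin of the target belief enters only through a logarithm.

3. **The rate $\tau^2/t$ is optimal up to logarithms** (Theorem 3). Two beliefs can have indices that differ by order $\tau^2/t$, while every lookahead gap of depth at most $t$, at every subsidy, orders them the wrong way.

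The upper bound rests on a property of the model: two profitable observation schedules for one hidden trajectory must soon meet, since otherwise their union would earn more than the optimum.

## 2 Related Work

**Partially observable restless bandits.** Liu and Zhao [3] solve the two-state arm. Liu [4] proves indexability for $\beta\le1/2$ and shows that the one-step index is exact for two states. Three states are therefore the first case in which lookahead is needed. Meshram, Krishna and Kaza [5] use Dobrushin coefficients to obtain Lipschitz bounds and sufficient conditions for indexability of three-state arms. Mate et al. [6] study how indices decay over short horizons. Our description of policies by waiting times follows the first-crossing formulation of [3, 4].

The closest work is [1], whose model and index we use. We know of no earlier lower bound for that index, or of a discount-free depth bound for general arms in this model.

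**Span convergence of value iteration.** It is classical that mixing of the controlled process speeds up value iteration in span and that periodicity obstructs it [7]. Recent rates faster than $\beta^t$ assume a unique optimal policy that is ergodic or unichain [8, 9]. Lee and Ryu [10] prove sublinear rates and lower bounds for variants of value iteration in average-reward problems. Our only mixing assumption concerns the uncontrolled hidden chain, so the required behavior of the controlled belief process has to be proved.

**Techniques.** Coupling, the envelope theorem, and comparing two optimizers through their union and intersection (as in lattice programming [11]) are standard tools. We apply them to observation schedules on a common trajectory.

## 3 Model and indexability

An arm consists of a transition matrix $P$ with rows $p_i$, a reward vector $B\in[0,1]^K$ with smallest entry zero, and a discount factor $\beta\in(0,1)$. The hidden chain $S_0,S_1,\ldots$ follows $P$ under both actions. Activation in state $i$ pays $B_i$ and makes the next belief $p_i$. Passivity pays a subsidy $m\in[0,1]$ and sends the belief $x$ to $xP$.

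We subtract $m$ from the reward in every slot, which changes no comparison between actions. Passivity then pays zero, and activation pays the *net reward* $R=B^\top-m\mathbf 1$. Starting from $U_0=0$, define

$$a_n(i)=R_i+\beta U_{n-1}(p_i),\qquad U_n(x)=\max\{xa_n,\ \beta U_{n-1}(xP)\}.$$

The $n$-step gap of [1] is $r_{n,m}(x)=xa_n-\beta U_{n-1}(xP)$. We allow $n=\infty$, write $\Delta_m=r_{\infty,m}$, and drop $m$ when it is fixed. Unrolling the recursion gives

$$U_\infty(x)=\max_{0\le k\le\infty}\beta^kxP^ka_\infty, \tag{1}$$

where the term $k=\infty$ is zero.

Let $[y]_+=\max\{y,0\}$ and $h_n=[-r_n]_+$, with $h_0=0$ and $a_0=0$. Since $U_n(x)=xa_n+h_n(x)$,

$$a_n=R+\beta\,(h_{n-1}(p_i))_i+\beta Pa_{n-1}, \tag{2}$$

$$\begin{aligned}r_n(x)&=xR+\beta\Big[\sum_ix_iU_{n-1}(p_i)-U_{n-1}(xP)\Big]\\&=xR+\beta\Big[\sum_ix_ih_{n-1}(p_i)-h_{n-1}(xP)\Big].\end{aligned} \tag{3}$$

The functions $U_n$ are nonnegative, convex in $x$, and nondecreasing in $n$. Hence $r_n$ is concave in $x$. Writing $e_i$ for the point mass at $i$, we also get

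$$r_n(x)\ge xR,\qquad r_n(e_i)=R_i,\qquad 0\le h_n(x)\le[-xR]_+. \tag{4}$$

The arm is *exactly indexable* if, for every belief $\omega$, the function $m\mapsto\Delta_m(\omega)$ has a unique zero $W(\omega)$, is positive before it, and is negative after it.

The *mixing time* is

$$\tau=\min\{k\ge1:\ \|e_iP^k-e_jP^k\|_{\rm TV}\le1/2\ \text{ for all } i,j\}.$$

We assume it is finite and let $\bar\omega$ be the stationary distribution. With $\operatorname{sp}f=\max f-\min f$, submultiplicativity gives

$$\operatorname{sp}(P^kf)\le2^{-\lfloor k/\tau\rfloor}\operatorname{sp}f. \tag{5}$$

## 4 $t$-step approximate indices

**The policy-evaluation index.** Given $\omega$, choose $m_t$ with $r_{t,m_t}(\omega)=0$. Let $\pi_t$ be the stationary policy that activates at $x$ exactly when $r_{t,m_t}(x)>0$. Let $\widehat U$ be its infinite-horizon net value at a variable subsidy $m$. The index $\widehat W_t(\omega)$ of [1] is the solution in $m$ of the linear equation

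$$\omega R+\beta\sum_i\omega_i\widehat U(p_i)-\beta\widehat U(\omega P)=0. \tag{6}$$

We take the root $m_t$ and the evaluation to be exact.

**The lookahead index.** Omitting the evaluation, set

$$\overline W_t(\omega)=\operatorname{Leb}\{m\in[0,1]:r_{t,m}(\omega)>0\}.$$

The gap is continuous in $m$, with $r_{t,0}(\omega)=\omega B^\top$ and $r_{t,1}(\omega)=\omega B^\top-1$. Hence $\overline W_t(\omega)=m_t$ whenever the root is unique.

**Monotone indices.** A rule $\mathcal I$ assigning a number to each arm and belief is a *monotone depth-$t$ index* if, within each arm,

$$r_{n,m}(\omega)>r_{n,m}(\omega')\ \text{ for all }1\le n\le t,\ m\in[0,1]\quad\Longrightarrow\quad\mathcal I(\omega)\ge\mathcal I(\omega').$$

Examples are $\overline W_t$, the smallest root, the largest root, the root found by exact bisection, and weighted averages of these over depths up to $t$.

## 5 Failure of the policy-evaluation index under fast mixing

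Fix $\beta\in(0,1)$ and an integer $T\ge25$. Let

$$\rho=\tfrac14\min\{1-\beta,\,1/T\}\le\tfrac1{100},\qquad P=\begin{pmatrix}0&1&0\\ \rho&1-2\rho&\rho\\ 1/2&0&1/2\end{pmatrix}.$$

We compute with rewards $B=(-b,0,1+b)$, where $b>0$ is chosen below. The map $y\mapsto(y+b)/(1+2b)$ then brings the rewards into $[0,1]$ and acts in the same way on all subsidies and indices.

Write $\xi(z)=(z,1-2z,z)$ for $0\le z\le1/2$. The rows of $P$ are $\xi(0)$, $\xi(\rho)$ and $\xi(1/2)$, so every belief lies on this segment after one slot. Moreover,

$$\xi(z)B^\top=z,\qquad \xi(z)P=\xi(z'),\qquad z'=\rho+(\tfrac12-2\rho)z\le\tfrac14.$$

Gaps on the segment therefore do not depend on $b$. The chain is irreducible. Every row of $P^2$ puts mass at least $1/2$ on state $1$, so $\tau\le2$.

**Lemma 1 (Indexability at every horizon).** *For every belief $x$ and $1\le n\le\infty$, all difference quotients of $m\mapsto r_{n,m}(x)$ lie in $[-3,-(1-\beta)/2]$. In particular, the arm is exactly indexable and every root $m_t$ is unique.*

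*Proof.* See Appendix A. ∎

**Theorem 1 (Persistent evaluation error).** *For every $\beta\in(0,1)$ and integer $T\ge25$, there are an exactly indexable, irreducible three-state arm with $\tau\le2$ and a belief $\omega$ such that, for every even $t\le T$,*

$$\widehat W_t(\omega)-W(\omega)\ge\frac{\beta^{T+1}}{120\max\{1,(1-\beta)T\}},\qquad |m_t-W(\omega)|\le\frac1{3T}.$$

*Proof.* **Step 1: A slowly decaying oscillation.** Fix the subsidy $w=5\rho/4$, and put $d_n=h_n(p_1)$ and $\gamma=\beta(1-2\rho)$. For $z\ge\rho$ we have $z'>w$. By (4), for $n\ge1$,

$$h_n(\xi(z'))=0,\qquad h_n(p_0)=w,\qquad h_n(p_2)=0.$$

Thus (3) becomes

$$r_{n+1,w}(\xi(z))=z-w+\beta zw+\beta(1-2z)d_n\qquad(z\ge\rho,\ n\ge1). \tag{7}$$

We have $d_1=\rho/4$, and taking $z=\rho$ gives $d_{n+1}=[\rho/4-\beta\rho w-\gamma d_n]_+$. Since $1-\gamma\ge4\rho+2\beta\rho\ge6\beta\rho$, the expression in brackets lies in $[0,\rho/4]$ whenever $d_n$ does. The recursion is therefore linear, and

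$$d_\infty=\frac{\rho/4-\beta\rho w}{1+\gamma}\in\Big[\frac\rho9,\frac\rho4\Big],\qquad d_n-d_\infty=(-\gamma)^{n-1}(d_1-d_\infty),\qquad d_1-d_\infty\ge\frac{\gamma\rho}8.$$

**Step 2: A belief whose action alternates.** Let $\eta=\rho\beta^T/17$. From now on fix

$$z=\rho+\frac{d_\infty-\eta}{1+\beta w-2\beta d_\infty}\in(\rho,\,5\rho/4),\qquad x=\xi(z).$$

By (7), $\Delta_w(x)=-\eta$. We have $1-2z\ge0.975$ and $(1-2\rho)^T\ge1/2$. Hence, for $2\le n\le T$,

$$(-1)^n\big(r_{n,w}(x)+\eta\big)\ge\beta(1-2z)\gamma^{n-1}\frac\rho8\ge\frac{0.975}{16}\rho\beta^n>\eta.$$

Also $r_{1,w}(x)=z-w\le-\eta-\beta(1-2z)d_\infty<-2\eta$. So for $1\le n\le T$,

$$r_{n,w}(x)>0\quad(n\text{ even}),\qquad r_{n,w}(x)<-2\eta\quad(n\text{ odd}). \tag{8}$$

**Step 3: The target belief.** Let $\omega=(1-2z,0,2z)$, so that $\omega P=x$, and put $D=1-\beta(1-2z)$. For $0\le m\le1/2$ and $2\le n\le\infty$, (3) gives

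$$r_{n,m}(\omega)=\omega B^\top-Dm-\beta h_{n-1}(x). \tag{9}$$

Here $\omega B^\top=2z-(1-4z)b$. Choose

$$b=\frac{2z-Dw-\beta\eta}{1-4z}\in(0,3\rho),$$

so that $\omega B^\top=Dw+\beta\eta$. Then $\Delta_w(\omega)=0$, that is, $W(\omega)=w$.

Let $t\le T$ be even. By (8) and (9), $r_{t,w}(\omega)<-\beta\eta$, while $r_{t,0}(\omega)\ge\omega B^\top>0$. Lemma 1 gives

$$0<m_t<w-\beta\eta/3. \tag{10}$$

It also gives $r_{t,m_t}(x)>r_{t,w}(x)>0$, so $\pi_t$ activates at $x$. By (4), it activates at $p_2$ and rests at $p_0=e_1$.

**Step 4: Evaluation.** At an arbitrary subsidy $m$, let $\hat a(i)=R_i+\beta\widehat U(p_i)$. The three actions just found give

$$\widehat U(x)=x\hat a,\qquad \widehat U(p_2)=p_2\hat a,\qquad \widehat U(p_0)=\beta\widehat U(p_1)=p_0\hat a+m.$$

Since $x=(1-2z)p_0+2zp_2$, equation (6) reduces to $\omega B^\top-Dm=0$. Therefore

$$\widehat W_t(\omega)-W(\omega)=\beta\eta/D.$$

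Now $D\le1-\beta+2.5\rho\le6.5\rho\max\{1,(1-\beta)T\}$. Normalizing the rewards divides differences by $1+2b\le1.06$, and $17\cdot6.5\cdot1.06<120$. This proves the first bound. The second follows from (10) and $w\le1/(3T)$. ∎

For $\beta=1-1/T$, the error exceeds $1/360$ at every even depth up to $T$. At the discount factor $0.9999$ used in [1], the true index is below $1.1\times10^{-4}$, while $\widehat W_t>3\times10^{-3}$ for every even $t\le10^4$. Appendix B obtains the same failure at odd depths with five states. Our arm depends on $T$, so the theorem limits uniform guarantees and is consistent with the fixed-arm asymptotics of [1].

**Remark 1.** The exact index is well conditioned here, so this is not the singular case set aside in [1]. For $m$ near $w$, (7) holds with $m$ in place of $w$, and $d_\infty=(m-\rho-\beta\rho m)/(1+\gamma)$. Thus $\Delta_m(x)$ has slope at most $-1+z+\gamma/(1+\gamma)\le-2/5$. By (9), so does $\Delta_m(\omega)$. The small denominator $D$ arises because the root search uses the horizon-$(t-1)$ action at $\omega P$, whereas the evaluation uses the horizon-$t$ action.

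## 6 Discount-free convergence of the lookahead index

We return to general arms. For $\lambda\in[0,1]$, let $U_n^\lambda$, $a_n^\lambda$ and $h_n^\lambda$ be the quantities of Section 3 with terminal value $U_0^\lambda=\lambda U_\infty$. The case $\lambda=0$ is lookahead, and $\lambda=1$ is the exact problem. Put $H=9\tau$.

**Lemma 2 (Span bound).** *All $a_n^\lambda$ and $U_n^\lambda$ have span at most $H$. Moreover, $|r_{t,m}(x)-\Delta_m(x)|\le H\beta^t$ for all $t$, $m$ and $x$.*

*Proof.* By (4), the first two terms on the right of (2) together have span at most $2$. Iterating (2) and applying (5) gives $\operatorname{sp}a_\infty\le4\tau$. The same bound holds for $a_1^\lambda=(1-\lambda)R+\lambda a_\infty$.

The terminal value is convex, so $0\le h_n^\lambda\le1$ for $n\ge1$, and (2) holds for $a_n^\lambda$ when $n\ge2$. Hence $\operatorname{sp}a_n^\lambda\le8\tau$ and $\operatorname{sp}U_n^\lambda\le8\tau+1$.

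Finally, $\beta^n\min U_\infty\le U_\infty-U_n\le\beta^n\max U_\infty$. The gap bound follows from (3). ∎

As a function of $m$, the number $\bar\omega a_\infty$ is continuous, nonnegative at $0$, nonpositive at $1$, and decreasing at rate at least $1$. Let $m_c$ be its zero. Away from this one subsidy, the gaps converge at a rate free of $\beta$.

**Lemma 3 (Discount-free gap approximation).** *For $\delta\in(0,1]$, let*

$$k_0=\tau\lceil\log_2(4H/\delta)\rceil,\qquad s=\lceil72Hk_0/\delta\rceil.$$

*If $|m-m_c|\ge\delta$, then*

$$\sup_x|r_{t,m}(x)-\Delta_m(x)|\le H\,2^{-\lfloor(t-1)/s\rfloor}.$$

*Proof.* By Lemma 2 we may assume $\beta^s>1/2$. At every subsidy, (5) gives

$$|xP^ka_\infty-\bar\omega a_\infty|\le\delta/4\qquad(k\ge k_0). \tag{11}$$

Let $a^c$ be the vector $a_\infty$ at subsidy $m_c$. Since $\bar\omega a^c=0$, we have $\|a^c\|_\infty\le H$. By (1), the optimal net value at $m_c$ is at most $H$.

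**Case 1: $m\ge m_c+\delta$.** Follow a deterministic stationary optimal policy. Since $\bar\omega a_\infty\le-\delta$, (1) and (11) show that, from any belief, it activates within the next $k_0$ slots or never again.

Let $N$ be its expected discounted number of activations. Its value at subsidy $m_c$ is at least $U_\infty(x)+\delta N$. Hence $N\le H/\delta$ and $U_\infty\le H$.

Let $E_n$ be the event that an activation occurs at time $n$ or later. On $E_s$ there are at least $\lfloor s/k_0\rfloor\ge2H/\delta$ activations before time $s$. Hence $\beta^s\Pr(E_s)\le1/2$ from every initial belief.

Passive motion is deterministic, so $E_n$ is determined by the belief $X_n$. The Markov property gives $\beta^n\Pr(E_n)\le2^{-\lfloor n/s\rfloor}$. Outside $E_n$ we have $U_\infty(X_n)=0$, so

$$0\le U_\infty(x)-U_n(x)\le\beta^n\,\mathbb E\,U_\infty(X_n)\le H2^{-\lfloor n/s\rfloor}.$$

Apply (3) with $n=t-1$ in this bound.

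**Case 2: $m\le m_c-\delta$.** There are three steps.

*Step 1: A window of length $s$ is profitable.* Let $G=\max_xU_s(x)$. Apply (1) and (11) at subsidy $m_c$. Replacing an optimal wait longer than $k_0$ by a wait of $k_0$ loses at most $\delta/2$. Lowering the subsidy to $m$ adds at least $\delta$ to each activation. So for each state $i$ there is $k_i\in\{1,\ldots,k_0\}$ with

$$R_i\ge a^c(i)-\beta^{k_i}(P^{k_i}a^c)(i)+\delta/2.$$

Activate at time $0$, and activate again $k_i$ slots after each observation of $i$. There are at least $s/k_0$ activations before time $s$, each with discount weight above $1/2$. The terms involving $a^c$ telescope in expectation, so

$$G\ge\frac{\delta s}{4k_0}-2H\ge16H. \tag{12}$$

*Step 2: Two optimal controllers meet.* Fix $\lambda$ and a deterministic optimal Markov policy for horizon $t$ with terminal value $\lambda U_\infty$. Run two controllers on one hidden trajectory with $S_0\sim x$. At time $0$, one activates and the other rests. Afterwards each follows the policy using only its own observations. They *meet* when both activate in the same slot. From then on, their beliefs and actions agree.

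Fix a window $[u,u+s)\subseteq[1,t)$. Condition on a history $S_0,\ldots,S_u$ with no meeting before time $u$.

Consider either controller, with belief $X_u$. Let $Z_u$ be the conditional expectation, given the hidden history, of its remaining net reward. This includes the terminal value and is discounted to time $u$. The belief $X_u$ determines the next activation time. If that time is $u+k<t$, then

$$Z_u=\beta^k(P^ka^\lambda_{t-u-k})(S_u),\qquad U^\lambda_{t-u}(X_u)=\beta^kX_uP^ka^\lambda_{t-u-k}.$$

If there is no further activation, then $Z_u=U^\lambda_{t-u}(X_u)$. In both cases Lemma 2 gives $|Z_u-U^\lambda_{t-u}(X_u)|\le H$, and the same holds at time $u+s$. The controller's conditional expected net reward in the window is therefore

$$\begin{aligned}Z_u-\beta^s\,\mathbb E Z_{u+s}&\ge U^\lambda_{t-u}(X_u)-\beta^s\min U^\lambda_{t-u-s}-3H\\&\ge U_s(X_u)-3H\ \ge\ G-4H.\end{aligned}$$

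Now consider the two sets of activation times in the window. Their union is an admissible schedule, because a controller who makes all these observations can simulate both. Its expected net reward is at most $U_s(e_{S_u})\le G$.

Their intersection is empty unless they meet. From a meeting at time $v$, it is an admissible schedule started from $e_{S_v}$, and so earns at most $G$ in conditional expectation. If $q$ is the probability of meeting in the window, the intersection earns at most $qG$.

Actions do not affect the hidden chain. On every trajectory, the rewards of the two sets therefore sum to the rewards of their union and intersection. Hence

$$2(G-4H)\le G+qG,$$

and (12) gives $q\ge1/2$. Applying this to consecutive windows, the terminal beliefs $X_t$ and $X_t'$ differ with probability at most $2^{-\lfloor(t-1)/s\rfloor}$.

*Step 3: Interpolation.* The action values $xa_t^\lambda$ and $\beta U^\lambda_{t-1}(xP)$ are maxima of finitely many affine functions of $\lambda$, one for each policy. Except at finitely many $\lambda$, their derivatives are $\beta^t\mathbb EU_\infty(X_t)$ and $\beta^t\mathbb EU_\infty(X_t')$. By Step 2 and Lemma 2, these differ by at most $H2^{-\lfloor(t-1)/s\rfloor}$.

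The difference of the action values is $r_t(x)$ at $\lambda=0$ and $\Delta(x)$ at $\lambda=1$. Integrating over $\lambda$ finishes the proof. ∎

Lemma 3 needs no indexability. To pass from gaps to indices, we impose a condition at the target belief alone.

**Assumption 1 (Margin).** There are $W(\omega)\in[0,1]$ and $\kappa\in(0,1]$ such that

$$\Delta_m(\omega)\ge\kappa\,(W(\omega)-m)\ \text{ for }m\le W(\omega),\qquad \Delta_m(\omega)\le-\kappa\,(m-W(\omega))\ \text{ for }m\ge W(\omega).$$

**Theorem 2 (Uniform convergence).** *There is an absolute constant $C$ such that, under Assumption 1 and for $\varepsilon\in(0,1]$, we have $|\overline W_t(\omega)-W(\omega)|\le\varepsilon$ whenever*

$$t\ge C\min\Big\{\frac1{1-\beta},\ \frac{\tau^2}\varepsilon\log\frac{2\tau}\varepsilon\Big\}\log\frac{2\tau}{\kappa\varepsilon}.$$

*Proof.* Take $\delta=\varepsilon/4$, so that $s=O\big(\tau^2\varepsilon^{-1}\log(2\tau/\varepsilon)\big)$. At the stated depths, Lemma 2 or Lemma 3 gives $|r_{t,m}(\omega)-\Delta_m(\omega)|\le\kappa\varepsilon/2$ outside an interval of length $\varepsilon/2$. Outside that interval, $r_{t,m}(\omega)$ is positive for $m<W(\omega)-\varepsilon/2$ and negative for $m>W(\omega)+\varepsilon/2$. The set where it is positive thus has measure within $\varepsilon$ of $W(\omega)$. ∎

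**Remark 2.** The theorem also repairs the index of [1]. At these depths, project $\widehat W_t$ onto $[\overline W_t-\varepsilon,\overline W_t+\varepsilon]$. This interval contains $W$, so the result has error at most $\min\{2\varepsilon,|\widehat W_t-W|\}$.

## 7 A matching lower bound on the depth

With $\beta=1-1/T$ and $t=T$ even, (10) already gives $W-\overline W_t\ge1/(660t)$ on an exactly indexable three-state arm. We now obtain the factor $\tau^2$, for all monotone indices at once.

Fix an even $L\ge2$, an integer $T\ge L^2$, and $\beta\in[1-\frac1{200T},1)$. In this section, set

$$\rho=\frac L{200T},\qquad \theta=\frac{\rho L}{100},\qquad \zeta=15\rho\theta.$$

Then $\rho L\le1/200$ and $\beta^{2L}\ge1-2\rho\ge0.99$.

**The arm.** Time is divided into blocks whose types alternate between $1$ and $2$. Write $\bar\sigma$ for the type other than $\sigma$. Blocks carry independent labels $Y=(\ell,\phi)$. The length $\ell$ is uniform on $\{L+1,\ldots,2L\}$. Independently, the block is *flagged* ($\phi=1$) with probability $\rho$.

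The hidden state records the current block's type and label, the position within it, and the label of the next block. The rewards are as follows.

| Slot | Reward |
|---|---|
| Any slot of a flagged block | $1$ |
| First slot of an unflagged block of type 1 | $1/2+\zeta$ |
| First slot of an unflagged block of type 2 | $1/2$ |
| Any other slot | $0$ |

Let $\nu_\sigma^Y$ be the belief that a block of type $\sigma$ and label $Y$ starts now, with the next label freshly drawn. Let $\nu_\sigma=\mathbb E\nu_\sigma^Y$. We add two entry states $o_1,o_2$, where $o_\sigma$ has reward $1/2$ and transition row $\nu_\sigma$.

A controller can follow the block boundaries by observing the first slot of every second block. At subsidies just above $1/2$, type 1 is slightly cheaper to observe. This saving matters only after it has accumulated over more than $T$ slots.

**Lemma 4 (Mixing).** *The arm has $\tau\le C_0L$ for an absolute constant $C_0$.*

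*Proof.* See Appendix C. ∎

Put $\mu=m-1/2$, $\mu_1=\mu-\zeta$ and $\mu_2=\mu$. The value of knowing a block's label in advance is

$$I_{\sigma,n}=\mathbb EU_n(\nu_\sigma^Y)-U_n(\nu_\sigma)=\mathbb Eh_n(\nu_\sigma^Y)-h_n(\nu_\sigma).$$

Write $I_\sigma=I_{\sigma,\infty}$. By convexity and (4), at every subsidy,

$$0\le I_{\sigma,n}\le[\mu]_+. \tag{13}$$

**Lemma 5 (Exact information values).** *If $0\le\mu\le5\theta$, then $I_1=0$ and $I_2=(1-\rho)\mu$.*

*Proof.* **Step 1: Activation is optimal at $\nu_\sigma$.** Let the *tracking policy* activate in the first slot of every block and throughout flagged blocks. After acting in a slot, it always knows that slot's state.

Let $u_j$ be the probability that a block starts at time $j$, with $u_j=0$ for $j<0$. Any $L$ consecutive slots contain at most one start. So for $j\ge1$,

$$u_j=\frac1L\sum_{\ell=L+1}^{2L}u_{j-\ell}\le\frac1L.$$

Flags are independent of lengths, and $1-m\ge1/3$. The expected net reward of tracking in slot $j$ is therefore at least $\rho/3-5\theta u_j$. This is at least $-\rho L/20$ for $j=0$ and at least $\rho/4$ for $j\ge1$.

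Consider a policy whose first activation is at time $k\ge1$. Compare it with tracking through time $k$ and continuing optimally. Both know $S_k$, so tracking loses nothing afterwards. In slot $k$, tracking avoids activating on a reward of zero, which saves $(1-\rho)(1-u_k)m\ge1/5$.

If $k\le L$, the advantage of tracking is at least $0.99/5-\rho L/20>0$. If $L<k\le\infty$, it is at least $0.99\rho L/4-\rho L/20>0$. Hence $h_\infty(\nu_\sigma)=0$.

**Step 2: A two-dimensional recursion.** For flagged $Y$, (4) gives $h_\infty(\nu_\sigma^Y)=0$. Let $Y=(\ell,0)$ and $A=\mathbb EU_\infty(\nu_{\bar\sigma}^{Y'})$, where $Y'$ is a fresh label.

Activation at $\nu_\sigma^Y$ reveals the next label and has value $-\mu_\sigma+\beta^\ell A$. Resting through the block has value $\beta^\ell(A-I_{\bar\sigma})$. Resting now and activating later in the block has value at most $\beta^\ell(A-m)$, which is no better by (13). Thus $\Delta(\nu_\sigma^Y)=-\mu_\sigma+\beta^\ell I_{\bar\sigma}$, and

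$$I_\sigma=(1-\rho)\,\mathbb E\,[\mu_\sigma-\beta^\ell I_{\bar\sigma}]_+,\qquad\sigma=1,2.$$

This system is a contraction in the maximum norm, so it has one solution. The stated pair solves it, because $\mu-\zeta-\beta^\ell(1-\rho)\mu\le3\rho\mu-\zeta\le0$. ∎

**Theorem 3 (Reversed ranking).** *The arm has beliefs $\omega^{(1)},\omega^{(2)}$ that satisfy Assumption 1 with $\kappa=1/4$ and for which*

$$W(\omega^{(2)})-W(\omega^{(1)})\ge\frac{L^2}{40000\,T},$$

*although $r_{n,m}(\omega^{(1)})>r_{n,m}(\omega^{(2)})$ for all $1\le n\le T$ and $m\in[0,1]$.*

*Proof.* Let $\theta_1=5\theta/4$ and $\theta_2=\theta$. The belief $\omega^{(\sigma)}$ puts mass $1/2$ on $o_\sigma$. It puts the other half on the last slot of a block of type $\bar\sigma$ and length $2L$. That block is flagged with probability $1/2+2\theta_\sigma$, and its next label is freshly drawn. Then $\omega^{(\sigma)}B^\top=1/2+\theta_\sigma$ and $\omega^{(\sigma)}P=\nu_\sigma$. By (3),

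$$r_{n,m}(\omega^{(\sigma)})=\theta_\sigma-\mu+\tfrac\beta2I_{\sigma,n-1}. \tag{14}$$

Take $n=\infty$. By (13) and Lemma 5, both gaps have slope at most $-1/2$ on $\mu\le5\theta$. Their zeros there are

$$\mu=\frac{5\theta}4\quad(\sigma=1),\qquad \mu=\frac\theta{1-\beta(1-\rho)/2}\in\Big[\frac{7\theta}4,2\theta\Big]\quad(\sigma=2).$$

For $\mu\ge5\theta$, (13) bounds both gaps above by $5\theta/4-\mu/2\le-\mu/4$. This proves the margin. The indices differ by at least $\theta/2=L^2/(40000T)$.

Now take $n\le T$. If $\zeta$ were zero, symmetry would give $I_{1,n-1}=I_{2,n-1}$. At most $2T/L$ blocks start in $T$ slots. The bonus $\zeta$ therefore raises every value $U_{n-1}(x)$ by an amount between $0$ and $2\zeta T/L=0.15\theta$. Each $I_{\sigma,n-1}$ moves by at most $0.15\theta$, and (14) gives

$$r_{n,m}(\omega^{(1)})-r_{n,m}(\omega^{(2)})\ge\theta/4-0.15\theta>0.\qquad∎$$

Let $t^*(\varepsilon,\tau,\beta)$ be the least $t\ge1$ for which some monotone depth-$t$ index has error at most $\varepsilon$ on all arms with discount $\beta$ and mixing time at most $\tau$, at all beliefs with margin $1/4$.

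**Corollary 1 (Required depth).** *There are absolute constants $c,C,\varepsilon_0,\tau_0>0$ such that, for all $\beta\in(0,1)$, $\varepsilon\le\varepsilon_0$ and $\tau\ge\tau_0$,*

$$c\,\Lambda\le t^*(\varepsilon,\tau,\beta)\le C\,\Lambda\log^2\frac{2\tau}\varepsilon,\qquad \Lambda=\min\Big\{\frac1{1-\beta},\frac{\tau^2}\varepsilon\Big\}.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, take $\tau_0=2C_0$ and $T=\lfloor c'\Lambda\rfloor$, with a small constant $c'\le1/200$. If $T<4$, then $t^*\ge1>c'\Lambda/4$.

Otherwise let $L$ be the largest even integer not exceeding $\min\{\sqrt T,\tau/C_0\}$. Lemma 4 and Theorem 3 apply. A monotone index of depth at most $T$ has $\mathcal I(\omega^{(1)})\ge\mathcal I(\omega^{(2)})$. At one of the two beliefs, its error is therefore at least

$$\frac{L^2}{80000\,T}\ge\frac1{320000}\min\Big\{1,\frac{\varepsilon}{c'C_0^2}\Big\}.$$

This exceeds $\varepsilon$ when $c'$ and $\varepsilon_0$ are small enough. ∎

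## 8 Conclusion

The geometric base in the guarantee of [1] cannot be improved uniformly over arms, even with three states, exact indexability and mixing time two. Once the evaluation step is removed or clipped, mixing gives a discount-free error $\widetilde O(\tau^2/t)$. No monotone lookahead index does better by more than logarithmic factors.

Two questions remain. The first is to close the logarithmic gap. The second is whether indexability on the whole simplex improves the dependence on $\tau$. Theorems 2 and 3 concern beliefs satisfying Assumption 1, and we do not claim that the arm of Section 7 is indexable at other beliefs. Our lower bounds concern lookahead depth and do not restrict other ways of computing the index.

## Appendix A. Proof of Lemma 1

For $m\le0$, (4) gives $h_n=0$ on the segment $\{\xi(z)\}$. For $m\ge1/2$, induction gives $U_n=0$ on the segment. In both ranges (3) gives $r_n(x)=xR$, which has slope $-1$.

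Let $0\le m<1/2$. Finite-horizon quantities are continuous and piecewise linear in $m$. Write $\partial$ for the right derivative. By (3),

$$-\partial r_{n+1}(x)=1-\beta\sum_ix_i\,\partial h_n(p_i)+\beta\,\partial h_n(xP). \tag{15}$$

Put $g_n(z)=\partial h_n(\xi(z))$. By (4), $g_n(0)\in\{0,1\}$ and $g_n(1/2)=0$. We prove by induction that

$$g_n\ge0,\qquad g_n(z_2)-g_n(z_1)\le2(z_2-z_1)\quad\text{for }z_1\le z_2. \tag{16}$$

This is clear for $n=0$. Assume it for $n$. Then $g_n\le2$ and $g_n(\rho)\le g_n(0)+2\rho$, so (15) yields

$$\frac{1-\beta}2\le1-\beta(1+2\rho)\le-\partial r_{n+1}(x)\le3. \tag{17}$$

Consequently $g_{n+1}(z)$ equals $-\partial r_{n+1}(\xi(z))$ where $r_{n+1}(\xi(z))\le0$, and is zero elsewhere. In particular it is nonnegative.

If $r_{n+1}(\xi(z_2))>0$, the second part of (16) for $n+1$ is immediate. Otherwise, concavity and $r_{n+1}(\xi(1/2))>0$ force $r_{n+1}(\xi(z_1))\le0$. Using (15) and $z_2'-z_1'=(1/2-2\rho)(z_2-z_1)$, we get

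$$g_{n+1}(z_2)-g_{n+1}(z_1)\le\beta(z_2-z_1)\big[2g_n(\rho)-g_n(0)+1-4\rho\big]\le2(z_2-z_1).$$

This completes the induction. Integrating (17) proves the lemma for finite $n$. The bounds pass to the limit $n=\infty$. ∎

## Appendix B. Odd depths

We construct an exactly indexable five-state arm with $\tau\le3$. On it, the first bound of Theorem 1, multiplied by $\beta/2$, holds at every odd $t$ with $3\le t\le T$.

Keep the notation of Section 5, but choose $b\in(0,3\rho)$ so that $\omega B^\top=Dw+\beta\eta/2$. For such $t$, (8) and (9) give

$$r_{t-1,w}(\omega)<\Delta_w(\omega)=-\beta\eta/2<0<r_{t,w}(\omega). \tag{18}$$

Add states $3$ and $4$, with transition rows $e_0$ and $e_2$ and common reward

$$b'=Dw-\beta(1-2z)b+\beta^2\eta/2\in(-b,1).$$

Every row of $P^3$ puts mass at least $1/2$ on state $1$, so $\tau\le3$. By Appendix A and (4), $\partial h_n(p_i)\le1+2\rho$ for all five rows at every subsidy. Induction in (15) gives $\partial h_n\ge0$ and $-\partial r_n\ge(1-\beta)/2$ on the whole simplex. The arm is thus exactly indexable, with unique roots at every horizon.

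Let $\omega'=(1-2z)e_3+2ze_4$, so that $\omega'P=\omega$. For $n\ge2$ and $m\in[-b,1+b]$, (3) gives

$$r_{n,m}(\omega')=D(w-m)+\beta^2\eta/2-\beta h_{n-1}(\omega).$$

By (18) and (4), $W(\omega')=w$, and the root $m_t$ for $\omega'$ lies in $(-b,w)$. Its policy $\pi_t$ therefore activates at $\omega$ and $e_2$ and rests at $e_0$. The cancellation in Step 4 of Theorem 1 reduces (6) to $D(w-m)+\beta^2\eta/2=0$. Hence

$$\widehat W_t(\omega')-W(\omega')=\frac{\beta^2\eta}{2D},$$

which is $\beta/2$ times the error found there. ∎
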